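# Can the Wrong Tokens Help? The Optimal Time to Learn an Unlikely Token by On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-policy distillation with the reverse KL divergence, the update to a token's logit is proportional to the student's probability of that token. This suggests that a token of initial probability $p$ takes about $1/p$ steps to learn. We show that the rest of the vocabulary can shorten this time to $p^{-o(1)}$, and we determine by how much for every tabular student. The answer is an explicit quantity $B$ computed from the student's initial distribution. Up to logarithmic factors, no teacher or sequence of teachers can teach the token in fewer than $B$ steps, and a label-smoothed teacher does so in $B$ steps, even from two sampled tokens per step. For a Zipf student with exponent above one, $B$ is proportional to the token's rank. For a fixed vocabulary size $V$, its least possible value is $p^{-1/H_{V-1}+o(1)}$, where $H_n$ is the $n$th harmonic number. Over all vocabularies it is $\exp\sqrt{2\ln(1/p)}$, up to a logarithmic factor. The speedup can disappear when the teacher is changed by $p$ in total variation, or when reverse KL is replaced by the Jensen–Shannon divergence.

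## 1 Introduction

*On-policy distillation (OPD)* uses a teacher to score text that the student has generated (Agarwal et al., 2024; Gu et al., 2024). To transfer new knowledge, it must raise the probability of tokens that the student rarely produces. Strauss, Fowl, and Razin (2026, Theorem 2) showed that the cost of doing so depends on the divergence. For a token of initial probability $p$ in a vocabulary of size $V$, forward KL needs $O(\ln(1/p))$ gradient steps. Reverse KL (RKL) and Jensen–Shannon (JS) need
$$
\Omega\big(p^{-1/(1+\ln(V-1))}/\ln(1/p)\big). \tag{1}
$$

The exponent in (1) looks like a loss in the proof. The token's logit moves at a rate of about $p$, so one expects the time to be about $1/p$ however many other tokens there are. The bound also says little for large vocabularies: at $V=10^5$, its hypothesis requires $p<10^{-130}$. We therefore ask whether the other tokens can really help, and by how much.

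A three-token example illustrates the mechanism. Give the student unnormalized weights $(1,p^{2/3},p)$, and suppose the teacher prefers the third token and is indifferent between the first two. The second token catches up with the first in about $p^{-2/3}$ steps. Because the sum of the logits is conserved, the two meet at weight $p^{1/3}$. The third token now has probability about $p^{2/3}$, although its logit has barely moved. It is learned in another $p^{-2/3}$ steps, so the second token has served as a stepping stone.

### 1.1 Main Contributions

**The optimal learning time of every student (Section 3).** We define a barrier $B(p)$ from the initial student alone. It lower bounds the learning time under RKL, JS and sequence-level OPD, even with adaptively chosen teachers. RKL attains it, up to logarithmic factors, when the teacher is flat on the wrong tokens. The upper bound also holds for sampled updates with a leave-one-out baseline.

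**How much the vocabulary can help (Section 4).** Up to logarithmic factors, the shortest possible learning time is
$$
\min_{2\le n\le V}\ \sqrt n\,p^{-1/H_{n-1}},\qquad H_j=1+\tfrac12+\dots+\tfrac1j .
$$
The dependence on $V$ in (1) is thus real, and its exact exponent is $1/H_{V-1}$. For large vocabularies the time levels off at $\exp\sqrt{2\ln(1/p)}$. We also separate RKL from JS superpolynomially, although the two share the lower bound (1).

## 2 Preliminaries

**Setting.** We consider a tabular student at one context, with $V\ge2$ tokens. Its logits are $z(t)$, and its distribution is $\pi_t(v)=e^{z_v(t)}/Z_t$, where $Z_t=\sum_ve^{z_v(t)}$. We normalize $z(0)=\ln\pi_0$. The teacher $q$ has least probability $q_{\min}>0$.

Fix a target token $v^\star$ and $\epsilon\in(0,q(v^\star))$. We call the other tokens *wrong*. The learning time is
$$
T=\min\{t:\pi_t(v^\star)\ge q(v^\star)-\epsilon\}.
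$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Updates.** With learning rate $\eta\in(0,1]$, $\pi=\pi_t$ and $\bar q=(\pi+q)/2$, gradient descent changes the logits by
$$
\begin{aligned}
\text{RKL:}\quad&\Delta z_v=\eta\,\pi(v)\Big[\ln\frac{q(v)}{\pi(v)}+\mathrm{KL}(\pi\|q)\Big],\\
\text{JS:}\quad&\Delta z_v=\frac\eta2\,\pi(v)\Big[\ln\frac{\bar q(v)}{\pi(v)}+\mathrm{KL}(\pi\|\bar q)\Big].
\end{aligned}\tag{2}
$$
*Sampled RKL* draws $b\ge2$ independent tokens $y_i\sim\pi$ and sets $r_i=\ln(q(y_i)/\pi(y_i))$. It then applies the unbiased leave-one-out update (Kool et al., 2019)
$$
\Delta z=\frac\eta b\sum_i\Big(r_i-\frac1{b-1}\sum_{j\ne i}r_j\Big)\nabla_z\ln\pi(y_i).
$$

We take the context to have probability one. A prefix probability in $[\gamma,1]$ merely rescales each step in (2). Our lower bounds are then unchanged. The proof of our upper bound controls the sum of the step sizes, so it loses a factor $1/\gamma$.

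## 3 The Student's Whole Distribution Determines the Optimal Time

### 3.1 Distillation Averages Log Probability Ratios

Put $x_v=z_v-\ln q(v)$, and let $\mathbb E_t$ denote expectation given the first $t$ updates.

**Lemma 1 (proof in Appendix A.1).** *Each of the three updates has the form*
$$
\Delta x_v=\eta\sum_{w\ne v}\omega_{vw}(x_w-x_v).
$$
*Here $\omega$ is symmetric and non-negative, its row sums are at most $1/2$, and*
$$
\sigma\,\pi_t(v)\pi_t(w)\le\mathbb E_t\,\omega_{vw}\le\pi_t(v)\pi_t(w),
$$
*with $\sigma=1$ for RKL and sampled RKL and $\sigma=q_{\min}/4$ for JS. On every trajectory, $\sum_vx_v$ is constant, the range $[\min x,\max x]$ never expands, and $\sum_v\varphi(x_v)$ is non-increasing for every convex $\varphi$.*

Averaging can lower $Z_t$, which raises the probability of every token whose logit has stayed in place. How far $Z_t$ can fall depends on how much logit surplus there is and on how many tokens can share it. For a threshold $s\in(0,1]$, define the *soft rank* and the *surplus*
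$$
N(s)=\sum_v\min\Big\{1,\frac{\pi_0(v)}s\Big\},\qquad U(s)=\sum_v\Big(\ln\frac{\pi_0(v)}s\Big)_+ .
$$
The *barrier* is
$$
B(p)=\max_{p\le s\le1}\ N(s)\exp\big(U(s)/N(s)\big). \tag{3}
$$
Informally, the expression being maximized is the inverse probability of a token of weight $s$ after the surplus has been shared evenly among $N(s)$ tokens. Always $1\le N(p)\le B(p)\le1/p$, where the last inequality is shown in Appendix A.2.

### 3.2 No Teacher Can Beat the Barrier

**Theorem 1 (proof in Appendix A.2).** *Let $K\ge1$, and suppose $z(t+1)=z(t)+\eta g(t)$, where*
$$
\sum_vg_v(t)=0,\qquad g_v(t)\le\pi_t(v)\Big(K+\ln\frac1{\pi_t(v)}\Big).
$$
*For every $p\in(0,1]$ and every token $v$ with $\pi_0(v)\le p$,*
$$
\pi_t(v)\le\frac{e^2}{B(p)}\qquad\text{for all }t\le\frac{B(p)}{15\eta\,(K+\ln(V/p))}.
$$

This bounds $T$ from below whenever $\pi_0(v^\star)\le p$ and $B(p)>e^2/(q(v^\star)-\epsilon)$.

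By (2), the hypothesis holds for JS with $K=1$ and for RKL with $K=1+\ln(1/q_{\min})$. The teacher may change at every step, provided its probabilities stay at least $q_{\min}$. The hypothesis also holds for exact softmax policy gradient with time-varying rewards in $[0,K]$.

For sequence-level OPD, the KL term in the RKL update is replaced by a difference of two continuation KL divergences (Strauss et al., 2026, Lemma 1). The theorem then applies with $q_{\min}$ replaced by the teacher's least continuation probability.

### 3.3 A Flat Teacher Attains the Barrier

**Theorem 2 (proof in Appendix A.3).** *Let $p=\pi_0(v^\star)$. Suppose all probabilities of $\pi_0$ and $q$ are at least $e^{-\Lambda}$, where $\Lambda\ge1$. Put*
$$
\kappa=\max_{v,w\ne v^\star}\frac{q(v)}{q(w)},\qquad R=\max\{e,\ \Lambda,\ \kappa,\ 1/\epsilon,\ 1/\sigma,\ q_{\min}^{-\eta}\}.
$$

- **RKL and JS.** *We have $T\lesssim R^{15}B(p)/\eta$.*
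- **Sampled RKL.** *If $\eta\le\epsilon/(2\Lambda^2)$, the same bound holds with probability at least $0.9$, for every $b\ge2$.*

A *label-smoothed* teacher gives all wrong tokens the same probability, so $\kappa=1$. With $\eta=1/\Lambda$ and fixed $\epsilon$, RKL then learns the target in $O(\Lambda^{16}B(p))$ steps. By Theorem 1, this teacher is optimal for every student, up to factors logarithmic in the least probabilities involved.

The two theorems also match for an arbitrary fixed teacher and fixed $\epsilon$, which is the regime of (1). There $R=O(\Lambda)$ under both RKL and JS. Since $B(p)$ is non-increasing in $p$, unlikely tokens are then learned in the order of the student's initial ranking, up to logarithmic factors in their learning times.

## 4 How Much Can the Wrong Tokens Help?

### 4.1 The Harmonic Exponent Is Exact, and Large Vocabularies Saturate

Define $B_{\min}(p,V)=\min_{2\le n\le V}\sqrt n\,p^{-1/H_{n-1}}$.

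**Theorem 3 (proof in Appendix A.4).** *Let $V\ge2$ and $p\in(0,1/2]$.*

- **Lower bound.** *Every student with $\pi_0(v^\star)\le p$ has $B(p)\gtrsim B_{\min}(p,V)/\ln(1/p)$.*
- **Construction.** *Some student has $\pi_0(v^\star)\le p$, all probabilities at least $p/(eV^3)$, and $B(\pi_0(v^\star))\lesssim B_{\min}(p,V)$.*

*Moreover,*
$$
B_{\min}(p,V)\asymp\begin{cases}\sqrt V\,p^{-1/H_{V-1}}&\text{if }\ln V\le\sqrt{2\ln(1/p)},\\[2pt] \exp\sqrt{2\ln(1/p)}&\text{otherwise.}\end{cases}
$$

Together with Theorems 1 and 2, this has two consequences.

1. For every fixed teacher and learning rate, the shortest learning time over students with $\pi_0(v^\star)\le p$ is $p^{-1/H_{V-1}+o(1)}$, under both RKL and JS.
2. Suppose the vocabulary and teacher may vary, with all teacher probabilities at least $p^{O(1)}$. Then the shortest RKL time to reach a constant probability is $\exp\big(\sqrt{2\ln(1/p)}\pm O(\ln\ln(1/p))\big)$. Sampled RKL succeeds with this many samples in total.

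### 4.2 For Zipf Students, the Time Is Set by Rank

The speedup does not require a specially designed student.

**Proposition 1 (proof in Appendix A.5).** *Let $\pi_0(j)\propto j^{-\alpha}$ for $1\le j\le V$, with $\alpha>1$. The token of rank $r$ satisfies*
$$
r\le B(\pi_0(r))\le e^{2\alpha}\Big(2+\frac1{\alpha-1}\Big)r .
$$

For fixed $\alpha$, RKL with a label-smoothed teacher therefore learns this token in about $r$ steps, up to logarithmic factors. Its inverse initial probability is of order $r^\alpha$.

### 4.3 The Speedup Depends on the Teacher's Tail and on the Divergence

Let $p=\pi_0(v^\star)\le1/8$ and $\epsilon=1/4$. Consider two teachers that both give $v^\star$ probability $1-p$. On the wrong tokens,
$$
q_{\rm flat}(v)=\frac p{V-1},\qquad q_{\rm self}(v)=\frac{p\,\pi_0(v)}{1-p}.
$$
They are within total variation distance $p$ of each other. The second is the student with only the target logit raised, an idealized self-distillation teacher.

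**Proposition 2 (proof in Appendix A.6).** *For every student, $T\gtrsim1/(\eta p\ln(1/p))$ under RKL with $q_{\rm self}$, and under JS with either teacher.*

On the students of Theorem 3 with $V=\lceil\exp\sqrt{2\ln(1/p)}\rceil$, RKL with $q_{\rm flat}$ and $\eta=1/\Lambda$ takes $p^{-o(1)}$ steps. The other three combinations take at least $p^{-1+o(1)}$.

The teacher $q_{\rm self}$ already agrees with the student about the wrong tokens, so it leaves nothing to average among them. JS is slow because it barely responds to ratios between tiny teacher probabilities.

## 5 Related Work

**Unlikely tokens in OPD.** The closest result is bound (1) of Strauss et al. (2026). Their proof combines conservation of the logit sum with the AM–GM inequality, and Theorem 1 develops that argument. It also contains a harmonic sum, which they relax to $1+\ln(V-1)$. For fixed $V$, the exponent $1/H_{V-1}$ in the lower bound is therefore implicit in their work. The barrier (3), the matching upper bounds, the large-vocabulary law and the separations are, to our knowledge, new.

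Li et al. (2026) study the factor $p$ in the RKL dynamics of a two-token log-odds. Zhang et al. (2026) analyze single updates, and observe in simulations that the student's mode dissolves while the teacher's token stays rare. Our results show that this spreading of mass can be progress toward learning that token.

**Softmax policy gradient.** Mei et al. (2020a) exhibit initializations with escape time $\Omega(1/p)$, and Li et al. (2021) prove exponential lower bounds in Markov decision processes. RKL at one context is an entropy-regularized bandit. Mei et al. (2020b) prove linear convergence for it, at a rate governed by the least action probability, and the exact RKL case of Lemma 1 is their linear recursion.

Mousavi-Hosseini and Erdogdu (2026) relate the cost of learning from outcome rewards to the base model's likelihood. Mei and Osband (2026) accelerate escape by modifying the update. We keep the update fixed and determine its optimal speed for each initialization.

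**Averaging and label smoothing.** The sampled case of Lemma 1 is a gossip process in the sense of Boyd et al. (2006), with rates that depend on the state. The harmonic number arises through the same running-average calculation as in the classical book-stacking problem (see Paterson and Zwick, 2009).

In off-policy distillation, the teacher's relative probabilities on wrong classes are considered useful (Hinton et al., 2015), and teachers trained with label smoothing distill worse (Müller et al., 2019). For the speed of learning a new token under RKL, we find that a flat tail is optimal.

## 6 Conclusion

A token's initial probability does not determine how long RKL needs to learn it. The optimal time is the barrier $B$, which depends on the student's whole distribution. Up to logarithmic factors, it ranges from $\exp\sqrt{2\ln(1/p)}$ to $1/p$. Whether it is attained can depend on teacher probabilities of negligible total mass.

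### 6.1 Limitations and Future Work

**Scope.** The results concern tabular students and plain gradient steps, and we report no experiments. Shared parameters and adaptive optimizers need not conserve the logit sum. The sampled guarantee relies on the leave-one-out baseline.

**Sharper and more general bounds.** We have not optimized the power $R^{15}$, so Theorem 2 gives a scaling law rather than a numerical prediction at practical sizes. We also do not characterize the time for arbitrary teachers with very uneven tails.

## A Deferred Proofs

We use the following consequence of (3) twice. Since $N\ln(k/N)\le k$, for all $s\in[p,1]$ and $k>0$,
$$
U(s)\le N(s)\ln\frac{B(p)}{N(s)}\le N(s)\ln\frac{B(p)}k+k. \tag{4}
$$

### A.1 Proof of Lemma 1

We have $\ln(q(v)/\pi(v))=\ln Z-x_v$. For RKL, (2) therefore gives $\omega_{vw}=\pi(v)\pi(w)$.

For JS, (2) reads
$$
\Delta x_v=\eta\sum_w\pi(v)\pi(w)\big(\psi(x_v)-\psi(x_w)\big),\qquad\psi(x)=\tfrac12\ln(1+Ze^{-x}).
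$$
Between $x_v$ and $x_w$ we have $Ze^{-x}\ge q_{\min}$, so $-\psi'\in[q_{\min}/4,1/2]$. The mean value theorem gives the weights. In both cases the row sums are at most $\pi(v)(1-\pi(v))\le1/4$.

For sampled RKL, $\nabla_z\ln\pi(y)=e_y-\pi$, and the leave-one-out coefficients sum to zero. Hence
$$
\Delta z=\frac{\eta}{b(b-1)}\sum_{i\ne j}(r_i-r_j)e_{y_i}.
$$
If $v$ is drawn $n_v$ times, then $\omega_{vw}=n_vn_w/(b(b-1))$. This has mean $\pi(v)\pi(w)$ and row sums at most $b/(4(b-1))\le1/2$.

In every case $x(t+1)=Wx(t)$ for a doubly stochastic matrix $W$. The remaining claims follow from this and Jensen's inequality. ∎

### A.2 Proof of Theorem 1

Let $s$ attain the maximum in (3), and abbreviate $N=N(s)$, $U=U(s)$ and $B=B(p)$. Put
$$
d_v=z_v(t)-z_v(0),\qquad a_v=\min\{1,\pi_0(v)/s\},\qquad u_v=(\ln(\pi_0(v)/s))_+ .
$$
Call $v$ *low* if $\pi_0(v)\le s$.

**Part I: bounding the normalizer.** We have $\sum a_v=N$ and $\sum a_vu_v=U$. Because $\sum d_v=0$, we also have $\sum a_vd_v=-\sum(1-a_v)d_v$. Jensen's inequality with weights $a_v/N$ gives
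$$
Z_t=s\sum_va_ve^{u_v+d_v}\ge sB\exp\Big(-\frac1N\sum_{v\text{ low}}(d_v)_+\Big). \tag{5}
$$
At $t=0$ this yields $B\le1/s\le1/p$.

**Part II: low tokens barely rise.** Let $K'=K+\ln(V/p)$. The function $y(K+\ln(1/y))$ increases on $(0,1]$. Treating $\pi_t(v)\ge p/V$ and $\pi_t(v)<p/V$ separately gives
$$
g_v(t)\le K'\big(\pi_t(v)+p/V\big).
$$
We prove by induction on $t\le B/(15\eta K')$ that every low token satisfies
$$
d_v\le\tfrac12\big(\pi_0(v)/s+1/V\big). \tag{6}
$$
This holds at $t=0$. Whenever it holds, $d_v\le1$ for low $v$, and the sum in the exponent of (5) is at most $(N+1)/2\le N$. Thus, for low $v$,
$$
\pi_t(v)\le e^2\pi_0(v)/(sB). \tag{7}
$$
If (6) holds at all times before $t$, summing the updates gives
$$
d_v\le\eta tK'\Big(\frac{e^2\pi_0(v)}{sB}+\frac pV\Big)\le\frac1{15}\Big(\frac{e^2\pi_0(v)}s+\frac1V\Big),
$$
which implies (6) at time $t$. The theorem follows from (7), since $p\le s$. ∎

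### A.3 Proof of Theorem 2

Part I bounds the total of two kinds of progress. Part II controls the tokens far below the top. Part III shows that every step before $T$ makes a definite amount of progress.

By Lemma 1, $x_v(t)\in[-\Lambda,\Lambda]$, and $M_t=\max_vx_v(t)$ is non-increasing. Also $V\le e^\Lambda$. Write $B=B(p)$ and $\hat q=\max_{v\ne v^\star}q(v)$, and define
$$
p_t=\pi_t(v^\star),\qquad\mu_t=\hat q\,e^{M_t}/Z_t,\qquad\beta_t=\pi_t\{v:x_v(t)\le M_t-4\}.
$$
Every token has $q(v)\ge\hat q/R$. For the target, this holds because $q(v^\star)>\epsilon$. Hence
$$
\pi_t(v)\ge\mu_te^{x_v-M_t}/R\ \text{ for all }v,\qquad\pi_t(v)\le\mu_te^{x_v-M_t}\ \text{ for }v\ne v^\star. \tag{8}
$$

**Part I: two bounds on total progress.** For $t<T$, (2) and $\ln y\ge1-1/y$ give $\mathbb E_t\Delta x_{v^\star}\ge\eta\epsilon p_t$ for RKL and sampled RKL. For JS they give one quarter of this. Since $x_{v^\star}$ stays in $[-\Lambda,\Lambda]$,
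$$
\mathbb E\sum_{t<T}\eta p_t\le8\Lambda/\epsilon\le8R^2 .
$$

For an integer $h$, let $\Phi_h=\sum_v(x_v-h)_+$, which never increases. Fix $t$, and choose $h$ with $M_t\in(h+1,h+2]$. Then $1<\Phi_h\le2V$.

Any $w$ with $x_w\le M_t-4$ has $x_w(t+1)\le(x_w+M_t)/2\le h$, so it contributes nothing to $\Phi_h(t+1)$. Applying Jensen's inequality to the other rows of $W$ gives
$$
\Phi_h(t+1)\le\Phi_h(t)-\eta\sum_{w:\,x_w\le M_t-4}\ \sum_{v\ne w}\omega_{wv}(x_v-h)_+ .
$$
By (8), tokens with $x_v>h$ have probability at least $\mu_t/(e^2R)$. As $\sigma\ge1/R$,
$$
\mathbb E_t\Phi_h(t+1)\le\Big(1-\frac{\eta\mu_t\beta_t}{e^2R^2}\Big)\Phi_h(t).
$$

Now let $\Psi=\sum_h\ln(1+\min\{\Phi_h,2V\})$, summed over the integers in $[-\Lambda-2,\Lambda]$. Each summand is non-negative and non-increasing, and $\Psi(0)\lesssim R^2$. By concavity and $\Phi_h>1$, the summand for the $h$ chosen above falls by at least $\eta\mu_t\beta_t/(2e^2R^2)$ in conditional expectation. Therefore $\mathbb E\sum_t\eta\mu_t\beta_t\lesssim R^4$.

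By Markov's inequality, there is an absolute constant $C\ge1$ such that, with probability at least $0.95$,
$$
\sum_{t<T}\eta p_t\le CR^2,\qquad\sum_{t<T}\eta\mu_t\beta_t\le CR^4. \tag{9}
$$
For exact updates, (9) holds surely.

**Part II: tokens far below the top.** Put $\zeta=4+\ln(2CR^5)$. For each token $v$, consider the two sequences
$$
X_t=(\Delta x_v)_+\qquad\text{and}\qquad X_t=(-\Delta x_v)_+\,\mathbf 1[x_v(t)\le M_t-\zeta].
$$
We need the following for all $2V$ sequences and all finite $t\le T$:
$$
\sum_{i<t}X_i\le2\sum_{i<t}\mathbb E_iX_i+6,\qquad\qquad p/Z_t\le e^5p_t. \tag{10}
$$
For exact updates the first inequality is trivial. The second holds because $z_{v^\star}$ increases until time $T$.

For sampled updates we use Ville's inequality: a non-negative supermartingale ever exceeds $c$ times its initial value with probability at most $1/c$.

Each step moves a logit by at most $\eta\Lambda\le1/\Lambda$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\Lambda\sum_{i<t}(X_i-2\mathbb E_iX_i)\big)$ is a supermartingale. The first inequality in (10) thus fails with total probability at most $2Ve^{-6\Lambda}\le2e^{-5}$.

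Next, $\mathbb E_t|\Delta x_{v^\star}|\le2\Lambda\eta p_t$, and $e^{-y}\le1-y+y^2$ on $[-1,1]$. For $t<T$ this gives
$$
\mathbb E_te^{-\Delta x_{v^\star}}\le1-\eta\epsilon p_t+2\eta^2\Lambda^2p_t\le1 .
$$
So $e^{-z_{v^\star}}$, stopped at $T$, is a supermartingale, and the second inequality fails with probability at most $e^{-5}$.

From now on we work on the event where (9) and (10) hold. Its probability is at least $0.95-3e^{-5}>0.9$.

*(a) Wrong tokens far below the top have not fallen much.* Let $v\ne v^\star$. At a step with $x_v\le M_t-\zeta$, every token with a smaller value of $x$ is counted in $\beta_t$. By Lemma 1 and (8), the expected fall of $x_v$ is at most $2\Lambda\eta e^{-\zeta}\mu_t\beta_t$. These expectations sum to at most $1$ by (9). By (10), the total fall at such steps is at most $8$.

At any step, the fall is at most $\ln R$. Indeed, it is at most $\eta\ln(1/q_{\min})$ for RKL, and at most $1$ for the other two updates.

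Set $\Gamma=\zeta+\ln R+8$, so that $e^\Gamma\lesssim R^6$. Suppose $x_v(i)>M_i-\zeta$ at some time $i\le t$. Taking the last such time gives $x_v(t)\ge M_i-\Gamma\ge M_t-\Gamma$. If there is no such time, $x_v$ has fallen by at most $8$ in total. Thus, for $t<T$ and $v\ne v^\star$,
$$
x_v(t)<M_t-\Gamma\quad\Longrightarrow\quad\pi_0(v)\le e^8Z_t\pi_t(v). \tag{11}
$$

*(b) Tokens much rarer than the target have not risen much.* By (9) and (10),
$$
\sum_{t<T}\eta/Z_t\le e^5CR^2/p .
$$
Let $s_0=p/(2e^{13}CR^3)$, and suppose $\pi_0(v)\le s_0$. The expected rise of $z_v$ in one step is at most $2\Lambda\eta e^{z_v}/Z_t$. As long as $e^{z_v}\le e^8\pi_0(v)$, these expectations sum to at most $1$, so the total rise is at most $8$. By induction, $e^{z_v(t)}\le e^8\pi_0(v)$ for all $t<T$.

These rare tokens have total initial probability at most $pN(p)$. The remaining tokens number at most $(p/s_0)N(p)\lesssim R^3N(p)$. Summing all probabilities, and using (8), (10) and $1\le N(p)\le B$, we get
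$$
1\lesssim p_t+R^3N(p)\mu_t+N(p)\,p/Z_t\lesssim R^3B\,(\mu_t+p_t). \tag{12}
$$

**Part III: every step makes progress.** Fix $t<T$ and put $\xi=p_t+\mu_t\beta_t$. We claim that
$$
\xi\gtrsim1/(R^{11}B). \tag{13}
$$
This is immediate if $p_t\ge1/4$, and it follows from (12) if $\beta_t\ge1/4$.

Otherwise, the set $A=\{v\ne v^\star:x_v(t)\ge M_t-\Gamma\}$ has probability at least $1/2$. With $k=|A|$, (8) gives $k\mu_t\ge1/2$. Choose the threshold
$$
s=\Lambda\big(p+e^8\beta_tZ_t/k\big)\ge p .
$$
By (10), $s/Z_t\lesssim R\xi$. By (11), the tokens outside $A$ have total initial probability at most $p+e^8\beta_tZ_t\le ks/\Lambda$.

Put $h=\ln(Rs/\hat q)$ and $\lambda=M_t-\Gamma-h$. Then
$$
e^\lambda=\frac{\mu_tZ_t}{e^\Gamma Rs}\gtrsim\frac{\mu_t}{R^8\xi}. \tag{14}
$$
If $\lambda\le1$, then $\xi\gtrsim\mu_t/R^8$, and (12) gives (13).

Suppose instead that $\lambda>1$. For every token, $x_v(0)-h\le\ln(\pi_0(v)/s)$. In particular, $\lambda\le\ln(1/s)\le\Lambda$, so $s\in[p,1]$. By Lemma 1,
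$$
k\lambda\le\sum_v(x_v(t)-h)_+\le\sum_v(x_v(0)-h)_+\le U(s).
$$
Inequality (4) now gives $k(\lambda-1)\le N(s)\ln(B/k)$, so $\ln(B/k)>0$. The bound on the initial probability outside $A$ gives $N(s)\le k(1+1/\Lambda)$. Hence
$$
\ln\frac Bk\ge\frac{\lambda-1}{1+1/\Lambda}\ge\lambda-2 .
$$
By (14), $B\gtrsim ke^\lambda\gtrsim k\mu_t/(R^8\xi)\gtrsim1/(R^8\xi)$. This proves (13).

Summing (13) over $t<T$ and applying (9) shows that $T$ is finite and that $\eta T\lesssim R^{15}B$. ∎

### A.4 Proof of Theorem 3

**Part I: asymptotics.** Let $\ell=\ln(1/p)$. For $2\le n\le V$, define $\tau_n>1$ by
$$
\sum_{j<n}\frac1j\ln\frac{\tau_n}j=\ell,
$$
and let $\tau=\min_n\tau_n$. We have $\sum_{j<n}(\ln j)/j=\frac12\ln^2n+O(1)$ and $H_{n-1}=\ln n+O(1)$. So
$$
\ln\tau_n=\ell/H_{n-1}+\tfrac12\ln n+O(1),
$$
and $\tau\asymp B_{\min}(p,V)$.

Writing $H=H_{n-1}$, we also have $\ln\tau_n=\ell/H+H/2+O(1)$. The function $\ell/H+H/2$ decreases until $H=\sqrt{2\ell}$, and it equals $\sqrt{2\ell}+(H-\sqrt{2\ell})^2/(2H)$. Thus $n=\min\{V,\lceil e^{\sqrt{2\ell}}\rceil\}$ minimizes $\tau_n$ up to a constant factor. This gives the two regimes.

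**Part II: the lower bound.** View $N$ and $U$ as functions of $w=\ln(1/s)\in[0,\ell)$, and let $k(w)=|\{v:\pi_0(v)>s\}|$. Both $N$ and $U$ are continuous and non-decreasing. Outside finitely many points, $U'=k$ and $N'=N-k$. Hence $Y=U+N$ satisfies $Y'=N$.

Moreover, $N(0)=1$ and $k\le N\le B:=B(p)$. We also have $N<V$, because $s>\pi_0(v^\star)$.

Set $D=2+\ell$, $\tilde B=e^4DB$ and $G(j)=j\ln(\tilde B/j)$, with $G(0)=0$. The function $G$ increases on $[0,B]$. We first show that
$$
Y(w)\le G(\lfloor N(w)\rfloor). \tag{15}
$$
Let $j=\lfloor N(w)\rfloor$, and let $w_0\le w$ be the last point with $N(w_0)\le j+1/D$. On $[w_0,w]$ we have $k\le j$, so $(N-j)'\ge N-j$. If $w_0<w$, this gives $e^{w-w_0}/D\le N(w)-j<1$. In either case $w-w_0\le\ln D$.

Apply (4) at $w_0$ with $j$ in place of $k$. Since $0\le\ln(B/j)\le D$,
$$
U(w)\le U(w_0)+j\ln D\le j\ln(DB/j)+1+j .
$$
Adding $N(w)<j+1$ proves (15).

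Let $n-1\le V-1$ be the largest value of $\lfloor N\rfloor$ on $[0,\ell)$. Let $\ell_j$ be the length of the interval on which $\lfloor N\rfloor=j$. Integrating $Y'=N$ and using (15) gives $\sum_{i\le j}i\ell_i\le G(j)$ for each $j<n$. By summation by parts,
$$
\ell=\sum_{j<n}\ell_j\le\sum_{j<n}\frac{G(j)-G(j-1)}j\le\sum_{j<n}\frac1j\ln\frac{\tilde B}j .
$$
Therefore $\tilde B\ge\tau_n\ge\tau$, and so $B\gtrsim\tau/\ell$.

**Part III: the construction.** Now take $n=\min\{V,\lceil\tau\rceil\}$. Among $2\le n'\le V$, the sum $\sum_{j<n'}j^{-1}\ln(\tau/j)$ is largest at $n'=n$. By the definition of $\tau$, this largest value is $\ell$.

Let $F(y)=y\ln(e\tau/y)$, with $F(0)=0$. This function increases on $[0,\tau]$. Choose logits with
$$
z_j-z_{j+1}=\frac{F(j)-F(j-1)}j\quad(j<n),\qquad z_j=z_n-\ln V\quad(j>n),
$$
and let $v^\star$ be token $n$.

For $j<n$ we have $0<\ln(\tau/j)\le F(j)-F(j-1)\le1+\ln(\tau/j)$. The logits are therefore non-increasing, and
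$$
\ell\le z_1-z_n\le\ell+1+\ln V .
$$
It follows that $\pi_0(v^\star)\le p$ and that all probabilities are at least $p/(eV^3)$.

Fix $s\in[\pi_0(v^\star),1]$, and let $k<n$ be the number of tokens with probability above $s$. Then $k\le N(s)\le n+1\le3\tau$, and
$$
U(s)\le\sum_{i\le k}(z_i-z_{k+1})=\sum_{j\le k}j(z_j-z_{j+1})=F(k).
$$
If $N(s)\le\tau$, then $U\le F(N)$, so $Ne^{U/N}\le e\tau$. Otherwise $U\le F(\tau)=\tau\le N$, so $Ne^{U/N}\le3e\tau$. Hence $B(\pi_0(v^\star))\le3e\tau$. ∎

### A.5 Proof of Proposition 1

The lower bound follows from $B(\pi_0(r))\ge N(\pi_0(r))\ge r$.

For $s>\pi_0(1)$ we have $U(s)=0$ and $N(s)\le N(\pi_0(1))$. It therefore suffices to consider $s=\pi_0(1)y^{-\alpha}$ with $y\in[1,r]$. Comparison with integrals gives
$$
\frac y2\le\lfloor y\rfloor\le N(s)\le y+1+\frac y{\alpha-1},\qquad U(s)=\alpha\sum_{j\le y}\ln\frac yj\le\alpha y .
$$
Substituting these into (3) proves the upper bound. ∎

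### A.6 Proof of Proposition 2

Since $2p<q(v^\star)-\epsilon$, it suffices to bound from below the time at which $p_t=\pi_t(v^\star)$ first exceeds $2p$.

**RKL with $q_{\rm self}$.** Let $c=\ln((1-p)/p)$. Initially $x_{v^\star}=-c$, and $x_v=c$ for every wrong token. By Lemma 1, all coordinates remain in $[-c,c]$, so no wrong logit exceeds its initial value.

Let $d\ge0$ be the total rise of the target logit. By conservation of the sum, each wrong logit has fallen by at most $d$. Thus $Z_t\ge e^{-d}$ and $p_t\le pe^{2d}$. While $p_t\le2p$, one step increases $d$ by at most $4\eta pc$. Exceeding $2p$ therefore takes at least $(\ln2)/(8\eta pc)$ steps.

**JS with either teacher.** Put $\psi_v=\frac12\ln(1+q(v)/\pi_t(v))\ge0$ and $\bar\psi=\sum_v\pi_t(v)\psi_v$. Then $\Delta z_v=\eta\pi_t(v)(\psi_v-\bar\psi)$, so $|\Delta z_v|\le\eta\bar\psi$ for all $v$.

The wrong tokens have total teacher probability $p$. Applying $\ln(1+y)\le y$ to them gives
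$$
\ln p_{t+1}-\ln p_t\le2\eta\bar\psi\le\eta\big(p+p_t\ln(1+1/p_t)\big).
$$
The function $y\ln(1+1/y)$ is increasing. While $p_t\le2p$, the right-hand side is therefore $\lesssim\eta p\ln(1/p)$, which proves the claim. ∎
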